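# KERNEL ESTIMATION OF PARTIAL DERIVATIVES: A SHORT PROOF OF THE VINOD–ULLAH THEOREM IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elasticities can be estimated without a functional form by differentiating a Nadaraya–Watson regression. Vinod and Ullah (1987) stated that this estimator is asymptotically unbiased, consistent and asymptotically normal, and they gave rates. We derive these properties from one identity, the one used for an ordinary sample covariance, and the univariate Lindeberg theorem. We assume independent observations, a Lipschitz kernel, conditional second moment conditions, and smoothness of the regression function and the regressor density.

The printed theorem needs correction. Its variance constant is wrong, it omits conditions on the density and the windows, and the mean need not exist if the kernel changes sign. For general kernels we therefore center at an explicit deterministic sequence. Under the original window condition, the exact mean may be used instead for unimodal nonnegative kernels of bounded support, and for the normal kernel when the data have finite variances.

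## 1. INTRODUCTION AND THE MODEL

Marginal products and scale elasticities are built from partial derivatives of a conditional mean. Let $(x_t,y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has density $f$ and

$$Y=R(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \sigma^2(z)=E(\varepsilon^2\mid X=z). \tag{1.1}$$

Fix a point $x$ and a coordinate $j$. The quantity of interest is $pd=\partial_jR(x)$. Given windows $h_1,\dots,h_p\to0$, write

$$H=\operatorname{diag}(h_1,\dots,h_p),\qquad h=\max_i h_i,\qquad a_n=nh_1\cdots h_p,\qquad b_n=h_j^2a_n .$$

Vinod and Ullah (1987), henceforth VU, estimate $pd$ by

$$apd=\partial_jR_n(x),\qquad R_n(x)=\frac{\sum_t y_tK(w_t)}{\sum_t K(w_t)},\qquad w_t=H^{-1}(x_t-x). \tag{1.2}$$

Their main result, Theorem 2, makes six assertions.

1. $E\,apd-pd=o(1)$.
2. $apd-pd=o_p(1)$.
3. $b_n^{1/2}(apd-E\,apd)\to N(0,2\Lambda)$.
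4. $E\,apd-pd=O(h^r/h_j)$.
5. $apd-pd=O_p(b_n^{-1/2}+h^r/h_j)$.
6. $b_n^{1/2}(apd-pd)\to N(0,2\Lambda)$ if $a_n^{1/2}h^r\to0$.

Here $\Lambda=\sigma^2(x)f(x)^{-1}\int K(u)\{K(u)-K(u+e_j)\}\,du$. All but the first assume $b_n\to\infty$. The last three assume that $R$ has $r$ continuous derivatives and that $K$ has order $r$.

The theorem is false as printed, as Section 4 shows. The constant $2\Lambda$ belongs to a difference quotient, which VU substitute for the derivative during their proof. The bias statements need conditions on $f$ or on the windows. For $r\ge3$ the kernel changes sign, and $E\,apd$ may be undefined. We prove all six assertions with these points repaired, under the regularity conditions of Section 2.

VU argue from a limit theorem for $R_n$ and the joint normality result of Schuster (1972). Later work includes Rilstone and Ullah (1989), the textbook account of Pagan and Ullah (1999, Ch. 4), and the delta method for kernel functionals of Newey (1994). Bercu, Capderou and Durrieu (2016) treat a recursive version by martingale methods. The correct constant, involving $\int(\partial_jK)^2$, is known from this literature. Exact moments of $R_n$ were studied by Collomb (1977) and by Doukhan and Lang (2009), using moments of higher order. We know of no corresponding treatment of the exact mean of $apd$.

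Our simplification is to center both the response and the derivative of the kernel before taking any limit. The estimation error then becomes, exactly, one centered average and a product of two others, over a common random denominator. This single formula gives the limit law and the exact mean. It requires no theorem about $R_n$, no joint limit law, no delta method and no moment above the second.

The devices themselves are old. Such centering is standard for sample covariances and ratio estimators (Cochran, 1977), and Bae and Polonik (2026) exploit the same shift invariance for $R_n$. Isolating the event that the denominator is small is the usual step in work on moments of ratios.

## 2. THE NONPARAMETRIC REGRESSION MODEL

Put $J=-\partial_jK$. We assume throughout:

**C1.** $K$ is bounded and Lipschitz in $u_j$, $\int K=1$, and $\int(1+|u|)(|K|+|J|)<\infty$.

**C2.** $f$, $R$ and $\sigma^2$ are continuous at $x$, and $f(x)>0$. The function $E(1+Y^2\mid X=z)f(z)$ is bounded. Also
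$$\lambda(M,z)=E\{\varepsilon^2I(|\varepsilon|>M)\mid X=z\}\to0\quad\text{as }(M,z)\to(\infty,x).$$

The condition on $\lambda$ holds if $\varepsilon$ is independent of $X$, or if a conditional moment of order above two is bounded near $x$. The bias statements use one of the following.

**A$_0$.** Either $R$ is differentiable at $x$ and $h=O(h_j)$; or $\partial_jf$ and $\partial_j(Rf)$ exist everywhere, are bounded, and are continuous at $x$.

**A$_r$** ($r\ge1$). Near $x$, $R$ is $C^r$ and, if $r\ge2$, $f$ is $C^{r-1}$. Moreover $\int u^\gamma K=0$ for $0<|\gamma|<r$, and $\int|u|^r(|K|+|J|)<\infty$.

### 2.1 The Estimator in Terms of Averages

For a function $\xi$ of $(X,Y)$, possibly depending on $n$, write

$$\langle\xi\rangle=a_n^{-1}\sum_t\xi(x_t,y_t),\qquad [\xi]=E\langle\xi\rangle .$$

Inside brackets, kernels are evaluated at $H^{-1}(X-x)$. We also write $K_t=K(w_t)$ and $J_t=J(w_t)$. By the quotient rule, almost surely,

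$$T:=h_j\,apd=\frac{\langle YJ\rangle}{\langle K\rangle}-\frac{\langle YK\rangle\langle J\rangle}{\langle K\rangle^2}. \tag{2.1}$$

We set $T=0$ if $\langle K\rangle=0$. Let $\tau$ be the same expression with square brackets, and put $\mu_n=\tau/h_j$.

We need three elementary facts. By independence,

$$\operatorname{Var}\langle\xi\rangle\le[\xi^2]/a_n. \tag{2.2}$$

If $L$ is integrable, and $\phi f$ is bounded and continuous at $x$, dominated convergence gives (as in Parzen, 1962)

$$[\phi(X)L]=\int(\phi f)(x+Hu)L(u)\,du\to\phi(x)f(x)\int L. \tag{2.3}$$

Finally, integration by parts gives $\int u^\gamma J=\gamma_j\int u^{\gamma-e_j}K$. Hence

$$\int J=0,\qquad\int uJ=e_j,\qquad\text{and under A}_r,\quad\int u^\gamma J=0\ \ (2\le|\gamma|\le r). \tag{2.4}$$

## 3. PROPERTIES OF THE PARTIAL DERIVATIVE ESTIMATOR

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large.

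**THEOREM 1.** *Assume C1 and C2, and let $\Omega=\sigma^2(x)f(x)^{-1}\int J^2$.*

*(a) If $a_n\to\infty$, then $b_n^{1/2}(apd-\mu_n)\to N(0,\Omega)$.*

*(b) Under A$_0$, $\mu_n-pd=o(1)$. If also $b_n\to\infty$, then $apd-pd=o_p(1)$.*

*(c) Under A$_r$, $\mu_n-pd=O(h^r/h_j)$. If also $a_n\to\infty$, then*
$$apd-pd=O_p(b_n^{-1/2}+h^r/h_j).$$
*If in addition $a_n^{1/2}h^r\to0$, then $b_n^{1/2}(apd-pd)\to N(0,\Omega)$.*

**PROOF.** *Step 1: the identity.* Expression (2.1) is unchanged when a constant is subtracted from $Y$, or a multiple of $K$ from $J$. The same is true of $\tau$. Take

$$U=Y-\alpha,\qquad V=J-\beta K,\qquad\alpha=[YK]/[K],\qquad\beta=[J]/[K].$$

Then $[UK]=[V]=0$, so $\tau=[UV]/[K]$. With $F=\langle K\rangle\ne0$, (2.1) becomes

$$T-\tau=\frac{Z_1}{F}-\frac{Z_2Z_3}{F^2},\qquad Z_1=\langle UV-\tau K\rangle,\quad Z_2=\langle UK\rangle,\quad Z_3=\langle V\rangle. \tag{3.1}$$

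By (2.3) and (2.4), $[K]\to f(x)$, $\alpha\to R(x)$, $\beta\to0$ and $\tau\to0$. Put $Z_0=F-[K]$. By construction, and by (2.2) and C2,

$$EZ_i=0,\qquad EZ_i^2=O(1/a_n),\qquad i=0,1,2,3. \tag{3.2}$$

*Step 2: the limit law.* Let $a_n\to\infty$. By (3.2), $F\to f(x)$ in probability and $Z_2Z_3=O_p(1/a_n)$. Next,

$$UV-\tau K=\varepsilon J+\zeta,\qquad\zeta=(R(X)-\alpha)J-(\beta U+\tau)K .$$

Here $[\zeta]=0$, and $[\zeta^2]\to0$ by (2.3) and the limits in Step 1. So (2.2) and (3.1) give

$$b_n^{1/2}(apd-\mu_n)=a_n^{1/2}(T-\tau)=a_n^{1/2}\langle\varepsilon J\rangle/f(x)+o_p(1).$$

Now $a_n^{1/2}\langle\varepsilon J\rangle$ is a sum of independent centered variables, with total variance $[\varepsilon^2J^2]\to\sigma^2(x)f(x)\int J^2$. For $\delta>0$ put $M_n=\delta a_n^{1/2}/\sup|J|$. The Lindeberg sum satisfies

$$[\varepsilon^2J^2I(|\varepsilon J|>\delta a_n^{1/2})]\le\int\lambda(M_n,x+Hu)f(x+Hu)J(u)^2\,du\to0$$

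by C2 and dominated convergence. Lindeberg's theorem proves (a).

*Step 3: the bias.* The function $g=(R-R(x))f$ is bounded. Since $[V]=0$,

$$\tau[K]=\int g(x+Hu)\{J(u)-\beta K(u)\}\,du. \tag{3.3}$$

Assume A$_r$. Multiplying the Taylor expansions of $R-R(x)$ and $f$ gives $g(x+z)=P(z)+O(|z|^r)$. Here $P$ is a polynomial of degree at most $r$, with $P(0)=0$ and $\partial_jP(0)=f(x)\,pd$. The remainder bound holds for all $z$, because $g$ is bounded. By (2.4) and the moment conditions on $K$,

$$\tau[K]=h_jf(x)\,pd+O(h^r).$$

Expanding $f$ in the same way gives $[K]=f(x)+O(h^{r-1})$. Hence $\mu_n=pd+O(h^r/h_j)$.

Under the first alternative of A$_0$, $g$ has gradient $f(x)\nabla R(x)$ at $x$, and $|g(x+z)|\le C|z|$. Dominated convergence in (3.3), with (2.4) and $\beta\to0$, gives $\tau[K]=h_jf(x)\,pd+o(h)$.

Under the second alternative, integration by parts gives $\beta=O(h_j)$ and

$$\int g(x+Hu)J(u)\,du=h_j\int\partial_jg(x+Hu)K(u)\,du=h_jf(x)\,pd+o(h_j),$$

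while $\int g(x+Hu)K(u)\,du\to0$. In both cases $\mu_n\to pd$.

The remaining assertions follow by combining these bounds with (a). ∎

We now pass from $\mu_n$ to the exact mean. Let $T_{st}$ be the statistic (2.1) computed from observations $s$ and $t$ alone, with the same windows.

**THEOREM 2.** *Assume C1, C2, $K\ge0$ and $a_n\to\infty$, together with one of the following:*

*(i) $K$ has bounded support and is unimodal in $u_j$ for fixed values of the other coordinates;*

*(ii) $K$ is the standard normal density and $E(Y^2+X_j^2)<\infty$;*

*(iii) $E|T_{12}|$ is bounded by a power of $n$, and $\log n=o(a_n)$.*

*Then $E\,apd$ exists for large $n$, and*

$$E\,apd-\mu_n=O\big(1/(a_nh_j)\big). \tag{3.4}$$

*Consequently, if $b_n\to\infty$, then $E\,apd$ may replace $\mu_n$ throughout Theorem 1.*

**PROOF.** The bound in (3.4) is $o(b_n^{-1/2})$. It also equals $h_j/b_n$, which is $o(h^2/h_j)$ and $o(1)$ when $b_n\to\infty$. A nonnegative kernel has order $r\le2$, so the last assertion follows from (3.4).

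Let $B$ be the event $F<[K]/2$. Using (3.1) off $B$, and $|Z_0|>[K]/2$ on $B$, we get

$$\big|T-\tau-Z_1/[K]\big|\le C\big(|Z_0Z_1|+|Z_2Z_3|+Z_0^2\big)+|T|\,I(B).$$

By (3.2) and the Cauchy–Schwarz inequality, it suffices to show that

$$E|T|I(B)=O(1/a_n). \tag{3.5}$$

The event $B$ is contained in $N=\{\sum_{t\ge3}K_t<nEK_1/2\}$, which does not involve the first two observations. Put $k=\sup K$. Since $e^{-s}\le1-0.6s$ on $[0,1]$, Markov's inequality applied to $\exp(-\sum_{t\ge3}K_t/k)$ gives

$$P(N)\le\exp\{(0.5n-0.6(n-2))EK_1/k\}\le e^{-ca_n}.$$

Like any covariance, $T$ is a sum over pairs:

$$T=\sum_{s<t}\frac{(y_s-y_t)(J_sK_t-J_tK_s)}{(K_1+\dots+K_n)^2}. \tag{3.6}$$

Because $K\ge0$, this implies $|T|\le\sum_{s<t}|T_{st}|$. By symmetry and independence,

$$E|T|I(B)\le n^2E|T_{12}|\,e^{-ca_n}. \tag{3.7}$$

This settles case (iii).

In case (i), let $Q$ be a cube containing the support of $K$. By C2,

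$$n^2E|T_{12}|\le Ca_n^2\int_Q\int_Q\frac{|J(u)|K(v)}{(K(u)+K(v))^2}\,du\,dv .$$

For $K(v)>0$ the integrand is the absolute $u_j$-derivative of $K(u)/(K(u)+K(v))$. This function is unimodal in $u_j$ with values in $[0,1]$, so the integral over $u_j$ is at most 2. Thus $n^2E|T_{12}|=O(a_n^2)$, and (3.7) gives (3.5).

In case (ii), $J_t=w_{jt}K_t$, where $w_{jt}$ is the $j$-th coordinate of $w_t$. Hence $|T_{12}|\le|y_1-y_2||w_{j1}-w_{j2}|$, and $E|T_{12}|=O(1/h_j)=O(n)$. So (iii) applies whenever $\log n=o(a_n)$. This includes all windows of a common order with $b_n\to\infty$. The rest of the proof serves only to remove that restriction.

Here $T$ is the covariance of $y_t$ and $w_{jt}$ under the weights $\pi_t=K_t/\sum_sK_s$. Therefore $|T|\le\sum_t\pi_t\psi_t$, where $\psi_t=y_t^2+w_{jt}^2$. Let $\eta=\min_ih_i$. For $1\le s\le1/\eta$,

$$P(|w_2|\le s/2)\ge cs\,a_n/n .$$

To see this, take a box with half-side $\delta s$ in the direction of the smallest window and $\delta$ in the other directions. For a small fixed $\delta$ it lies in the ball of radius $s/2$, and $f(x+Hu)\ge f(x)/2$ on it.

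Condition on the first observation. If $|w_1|\ge1$, take $s=\min(|w_1|,1/\eta)$. Outside an event of probability at most $(1-csa_n/n)^{n-1}\le e^{-s}$, some other observation has $|w_t|\le|w_1|/2$, and then $\pi_1\le e^{-3|w_1|^2/8}$. So for every value of $w_1$,

$$E(\pi_1\mid x_1,y_1)\le C(e^{-|w_1|}+e^{-1/\eta}).$$

The conditional Cauchy–Schwarz inequality, with $\pi_1^2\le\pi_1$, now gives

$$E|T|I(B)\le nE\{\psi_1\pi_1I(N)\}\le Ce^{-ca_n}\,nE\{\psi_1(e^{-|w_1|/2}+e^{-1/(2\eta)})\}.$$

By C2, $nE(\psi_1e^{-|w_1|/2})=O(a_n)$. Also $nE\psi_1=O(a_n\eta^{-p-2})$. The right side is thus $O(a_ne^{-ca_n})$, which proves (3.5). ∎

The following remarks are not used in the proofs above.

**REMARK 1.** In cases (i) and (ii), under the first alternative of A$_0$, assertion 1 needs only $a_n\to\infty$. Indeed, replacing $Y$ by $\tilde Y=(R(X)-R(x))/h$ divides both $ET$ and $\tau$ by $h$. We have $\tilde Y^2f(X)\le C|H^{-1}(X-x)|^2$, and in case (ii) also $E\tilde Y^2=O(\eta^{-2})$. These bounds suffice for $\tau=O(1)$, (3.2) and (3.5) with the new response. Hence $E\,apd-\mu_n=O(h/(a_nh_j))=O(1/a_n)$.

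**REMARK 2.** The same argument gives the printed constant for the difference quotient. Let $K^\pm(u)=K(u\mp e_j/2)$, and redefine $J=K^+-K^-$ and

$$T=R_n(x+h_je_j/2)-R_n(x-h_je_j/2)=\frac{\langle YJ\rangle}{\langle K^+\rangle}-\frac{\langle YK^-\rangle\langle J\rangle}{\langle K^+\rangle\langle K^-\rangle}.$$

Use $K^-$ for $K$ in $\alpha$, $\beta$ and $V$. Then (3.1) reads

$$T-\tau=\frac{\langle UV-\tau K^+\rangle}{\langle K^+\rangle}-\frac{\langle UK^-\rangle\langle V\rangle}{\langle K^+\rangle\langle K^-\rangle},$$

and Step 2 gives the variance $\sigma^2(x)f(x)^{-1}\int J^2=2\Lambda$.

Equation (3.3) holds with $[K^+]$ on the left and $K^-$ on the right, and still $\int J=0$ and $\int uJ=e_j$. So Step 3 is unchanged under A$_1$ or the first alternative of A$_0$. Under A$_2$, each of $\beta$, $\int g(x+Hu)K^-(u)\,du$ and $[K^+]-f(x)$ is $O(h)$, which gives $\tau=h_j\,pd+O(h^2)$.

If $K\ge0$, then $|T|\le2\max_t|y_t|$. Let $B$ be the event that either denominator is below half its mean. Then $E|T|I(B)\le CnE|Y|e^{-ca_n}$. So if $K\ge0$, $E|Y|<\infty$, $b_n\to\infty$ and $\log n=o(a_n)$, the six assertions hold for $T/h_j$ with the exact mean and the constant $2\Lambda$, under the smoothness conditions just named.

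**REMARK 3.** Theorem 1 extends to time series. Suppose the data are strictly stationary and $\phi$-mixing with $\sum_k\phi_k^{1/2}<\infty$, and that $\varepsilon_t$ has mean zero given $x_t$ and the past. Ibragimov's (1962) inequality $|\operatorname{cov}(\xi_0,\xi_k)|\le2\phi_k^{1/2}E\xi_0^2$ gives (2.2) up to a constant.

The only other use of independence was Lindeberg's theorem. By McLeish (1974), the row sums of a martingale difference array tend to $N(0,v)$ if Lindeberg's condition holds and the sums of squares tend to $v$ in probability. Here the sum of squares is $\langle\varepsilon^2J^2\rangle$. Its part with $|\varepsilon|\le a_n^{1/4}$ has variance $O(a_n^{-1/2})$, and the rest has mean $o(1)$ by C2. So it converges to $\sigma^2(x)f(x)\int J^2$, as required.

## 4. EXAMPLES

These examples show why the printed statement has to be changed.

### 4.1 The Variance Constant

For the normal kernel,

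$$\int J^2=\tfrac12\int K^2,\qquad2\int K(u)\{K(u)-K(u+e_j)\}\,du=2(1-e^{-1/4})\int K^2\approx0.442\int K^2 .$$

Thus $2\Lambda<\Omega$ whenever $\sigma^2(x)>0$, and Theorems 1 and 2 contradict assertions 3 and 6 as printed. A nominal 95 percent interval based on $2\Lambda$ has limiting coverage of about 93.5 percent.

### 4.2 Kernels That Change Sign

Let $p=1$, and let $K$ be any $C^1$ kernel of bounded support that takes negative values. Let $X$ be uniform on an interval about $x$, and let $Y$ be standard normal and independent of $X$.

By Sard's theorem there is a small $k>0$ such that $\pm k$ are regular values of $K$. The first point $u$ with $K(u)=k$ and the last point $v$ with $K(v)=-k$ satisfy $K'(u)>0$ and $K'(v)>0$.

For small $h$, there is positive probability that $w_3,\dots,w_n$ all lie outside the support, and then $T=T_{12}$. At $(w_1,w_2)=(u,v)$ we have

$$J_1K_2-J_2K_1=k\{K'(u)+K'(v)\}\ne0 .$$

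For each $w_2$ near $v$, the denominator $(K_1+K_2)^2$ has a double zero in $w_1$ near $u$. This singularity is not integrable. Since $y_1-y_2$ is symmetric, both the positive and the negative part of $apd$ have infinite mean. Assertions 1, 3 and 4 therefore require a substitute for $E\,apd$, such as $\mu_n$.

### 4.3 The Density and the Windows

Take $p=2$, $j=1$, $x=0$, the normal kernel, independent normal errors, and

$$R(z)=z_2,\qquad f(z)=\tfrac14\{1+\operatorname{sgn}(z_1z_2)|z_2|^{1/2}\}\quad\text{on }[-1,1]^2 .$$

Then C1 and C2 hold, $R$ is linear and $pd=0$. Symmetry gives $\beta=0$, and (3.3) gives $\mu_n\sim c\,h_2^{3/2}/h_1$. When $b_n\to\infty$, Theorem 2 shows that $E\,apd$ behaves in the same way.

If $h_1=h_2$, the bias has order $h^{1/2}$, whereas assertion 4 with $r=2$ claims $O(h)$. If $h_1=h_2^2$, the bias diverges, and assertions 1 and 2 fail. This explains the conditions on $f$ in A$_r$ and the two alternatives in A$_0$.

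Assertion 1 also needs some lower bound on the windows. In case (i) of Theorem 2, $E|T|\le n^2E|T_{12}|=O(a_n^2)$. So $E\,apd\to0$ when $a_n^2=o(h_j)$, whatever the value of $pd$.

Finally, the uniform kernel, which VU allow, has $apd=0$ almost surely. Some smoothness of $K$, as in C1, is therefore necessary.

## 5. FINAL REMARKS

The derivative of a kernel regression has the algebraic form of a sample covariance, and identity (3.1) lets it be analyzed as one. Theorem 1 gives all six assertions of VU, with the corrected variance and with $\mu_n$ as center, for kernels of every order. Theorem 2 restores the exact mean for the nonnegative kernels listed there, including the normal kernel used in VU's applications.

Theorem 2 is proved only for independent observations. The moment conditions in C2 are regularity assumptions that VU do not state, and we do not claim that they are the weakest possible.
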